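# A SHORT PROOF OF THE LOGCONCAVITY OF FLOOD CONTROL RELIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prékopa and Szántai showed that the probability that a tree of reservoirs retains a random flood is a logconcave (quasi-concave) function of the capacities if the inputs have a logconcave (quasi-concave) joint distribution. They also proved logconcavity theorems for nonnegative linear combinations of independent gamma variables with arbitrary shape parameters, and of jointly lognormal variables. We prove these results from the definitions. The only analytic step is Prékopa's integration theorem, which we obtain by applying the first derivative test to one function on a square. No Brunn–Minkowski inequality, transport map or inequality between means is needed.

**Keywords:** Stochastic Programming, Logconcavity, Maximum Principle, Reservoir Systems.

## 1 Formulation of the problem

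We use the model of Prékopa and Szántai [8]. A river system is a finite tree with vertices $a_1,\dots,a_{n+1}$, all of whose edges point towards the root $a_{n+1}$. The vertices without incoming edges are $a_1,\dots,a_m$, and they receive the random inputs $x=(x_1,\dots,x_m)$. For each $i$ in a given index set $A$, the edge leaving $a_i$ carries a reservoir of capacity $K_i$. The only edge entering the root comes from $a_n$, and $n\in A$.

Let $A_j$ consist of those $i\in A$, and $B_j$ of those $i\notin A$, for which an edge leads from $a_i$ to $a_j$. A reservoir passes on whatever exceeds its capacity, so the water arriving at $a_j$ is

$$x_j=\sum_{i\in A_j}\max(0,\,x_i-K_i)+\sum_{i\in B_j}x_i,\qquad j>m. \tag{1.1}$$

The flood is retained when $x_n\le K_n$. The reliability of the capacity vector $K=(K_i)_{i\in A}$ is therefore

$$h(K)=\mathbb P(x_n\le K_n). \tag{1.2}$$

The design problem of [8] minimizes a cost subject to $h(K)\ge p$ and to bounds on the capacities. Its convexity rests on Theorem 8 of [8]: *if $x$ has a logconcave (quasi-concave) distribution, then $h$ is logconcave (quasi-concave).* Theorems 5 and 6 of [8] supply the corresponding logconcavity for distribution functions built from gamma and lognormal variables, whose densities need not be logconcave. We prove all three theorems. The differentiability statements of [8] are not considered.

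The hypothesis of Theorem 8 is already an inequality for convex sets, so the deduction from it is short, and we only condense the known argument. The difficulty lies in obtaining such an inequality from a density. This is needed for the normal, gamma and lognormal inputs alike, and [8] quotes it from [5, 7]. Our simplification concerns this step and is given in Section 2. Section 3 derives the results of [8], and Section 4 gives an example.

## 2 Mathematical properties of logconcave functions

Throughout, $0<\lambda<1$, and inequalities between vectors are read componentwise. A function $f:\mathbb R^k\to[0,\infty)$ is *logconcave* if

$$f(\lambda z'+(1-\lambda)z'')\ge f(z')^\lambda f(z'')^{1-\lambda} \tag{2.1}$$

for all $z',z'',\lambda$. A probability measure $P$ is *logconcave* if

$$P(\lambda S+(1-\lambda)T)\ge P(S)^\lambda P(T)^{1-\lambda} \tag{2.2}$$

for all convex sets $S,T$ and all $\lambda$. *Quasi-concavity* is defined by replacing the weighted geometric mean in (2.1) and (2.2) by the minimum.

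Products and minima of logconcave functions are logconcave, and so are indicators of convex sets. A logconcave function has convex upper level sets and is thus Lebesgue measurable. On the line it is unimodal. Hence, if it is bounded, it has a left limit $f(s-)$ at every point, and this limit is the left derivative of its indefinite integral.

The following theorem is Prékopa's. It is the proof that we offer as new.

**THEOREM 1.** [7]. *Let $\varphi(z,u)$ be logconcave on $\mathbb R^k\times\mathbb R^q$, and suppose that $\int\varphi(z,u)\,du$ is finite for every $z$. Then this integral is a logconcave function of $z$.*

**PROOF.** We first let $q=1$, assume that $\varphi$ is bounded, and integrate over $[-N,N]$. Fix $z',z'',\lambda$ and put

$$f=\varphi(z',\cdot),\qquad g=\varphi(z'',\cdot),\qquad w=\varphi(\lambda z'+(1-\lambda)z'',\cdot).$$

Let $F,G,W$ be the indefinite integrals of $f,g,w$ that vanish at $-N$. We write $r=\lambda s+(1-\lambda)t$. Logconcavity gives $w(r-\delta)\ge f(s-\delta)^\lambda g(t-\delta)^{1-\lambda}$, and so, as $\delta\downarrow0$,

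$$w(r-)\ge f(s-)^\lambda g(t-)^{1-\lambda}. \tag{2.3}$$

For $\varepsilon>0$ consider the continuous function

$$D(s,t)=F(s)^\lambda G(t)^{1-\lambda}-W(r)-\varepsilon(r+N),\qquad -N\le s,t\le N.$$

Suppose that its maximum is positive and is attained at $(s,t)$. Then $M=F(s)^\lambda G(t)^{1-\lambda}$ is positive, so $s,t>-N$. Both left partial derivatives of $D$ therefore exist at $(s,t)$ and are nonnegative. After division by $\lambda$ and $1-\lambda$ respectively, this says that

$$\frac{M}{F(s)}\,f(s-)\ge w(r-)+\varepsilon,\qquad \frac{M}{G(t)}\,g(t-)\ge w(r-)+\varepsilon. \tag{2.4}$$

Raise these inequalities to the powers $\lambda$ and $1-\lambda$ and multiply them. The factors $M$, $F(s)$, $G(t)$ cancel, leaving

$$f(s-)^\lambda g(t-)^{1-\lambda}\ge w(r-)+\varepsilon,$$

contrary to (2.3). Thus $D(N,N)\le0$ for every $\varepsilon>0$. It follows that $W(N)\ge F(N)^\lambda G(N)^{1-\lambda}$, which is the required inequality.

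We have shown that integrating one variable over $[-N,N]$ turns a bounded logconcave function into another one. In the general case, apply this $q$ times to $\min(\varphi,N)$. By Fubini's theorem,

$$\int_{[-N,N]^q}\min(\varphi(z,u),N)\,du$$

is logconcave in $z$. Let $N\to\infty$ and use monotone convergence. □

The shortest earlier proofs known to us make the same reduction to $q=1$, and then use one of the following constructions.

- The level set method of Brascamp and Lieb [1] equalizes the suprema of $f$ and $g$ and writes each integral as an integral over level sets. It then applies the one-dimensional Brunn–Minkowski inequality and the inequality between the arithmetic and geometric means.
- The transport method equalizes the integrals and constructs monotone maps. It differentiates these maps, changes variables, and applies the same inequality between means. See [9, Section 3.1.3]. The recent variant in [4] transports heights and uses the Brunn–Minkowski inequality.
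- The symmetrization method, also presented in [9], passes to a double integral and decomposes it over symmetric convex sets.

These proofs are not long either, and our gain is mainly in the number of ingredients. Nothing above is normalized, inverted or decomposed, and the two inequalities (2.4) are simply multiplied. The functions may have zeros and jumps.

Testing a concavity inequality at the point where it fails most is the idea of Korevaar's concavity maximum principle [3]. The closest work we know is that of Ishige, Liu and Salani [2], who prove the Prékopa–Leindler inequality by a comparison principle for the heat equation, followed by a large time limit. Here the first-order equation $F'=f$ takes the place of the heat equation, so second derivatives, viscosity solutions and smoothing are not needed. We do not know of an earlier appearance of this first-order argument.

## 3 Properties of the reliability function

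We consider two assumptions on the random vector $x\in\mathbb R^m$.

**CONDITION 1.** The distribution of $x$ is logconcave (quasi-concave).

**CONDITION 2.** We have $x=\psi(u)$, where $u$ has a logconcave density $\rho$ on $\mathbb R^q$ and each component of $\psi:\mathbb R^q\to\mathbb R^m$ is convex.

The next theorem is a form of the principle of [6], which we prove directly.

**THEOREM 2.** *Let $Q$ and $R$ be matrices of compatible sizes, where $Q$ has nonnegative entries. The function*

$$z\mapsto\mathbb P(Qx\le Rz) \tag{3.1}$$

*is logconcave (quasi-concave) under Condition 1, and logconcave under Condition 2.*

**PROOF.** The polyhedra $S(z)=\{\xi: Q\xi\le Rz\}$ satisfy

$$\lambda S(z')+(1-\lambda)S(z'')\subset S(\lambda z'+(1-\lambda)z''),$$

as we see by adding their defining inequalities. Under Condition 1 the assertion is then (2.2), or its version with the minimum.

Under Condition 2 the components of $Q\psi(u)-Rz$ are convex in $(z,u)$. Hence $\rho(u)\,\mathbf 1\{Q\psi(u)\le Rz\}$ is logconcave in $(z,u)$. Its integral with respect to $u$ is (3.1), and Theorem 1 applies. □

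We now obtain Theorems 5 and 6 of [8].

**THEOREM 3.** *Let $x=Ly$, where $L$ has nonnegative entries. Suppose that either*

(a) *the $y_i$ are independent standard gamma variables with arbitrary parameters $\vartheta_i>0$, or*

(b) *the $y_i$ are positive and their logarithms have a joint normal distribution, possibly degenerate.*

*Then $x$ satisfies Condition 2, and $\mathbb P(x\le z)$ is logconcave in $z$ on the whole space.*

**PROOF.** In case (a), $y_i$ has density $t^{\vartheta_i-1}e^{-t}/\Gamma(\vartheta_i)$ for $t>0$. The variables $u_i=\log y_i$ thus have the joint density

$$\rho(u)=\prod_i\frac{\exp(\vartheta_iu_i-e^{u_i})}{\Gamma(\vartheta_i)},$$

which is logconcave for all positive $\vartheta_i$. Take $\psi(u)=Le^u$, with the exponential applied componentwise.

In case (b), represent $\log y$ as $b+Cu$ with $u$ standard normal, and take $\psi(u)=Le^{b+Cu}$.

In both cases $\psi$ has convex components because $L$ is nonnegative. Theorem 2, with $Q$ and $R$ equal to the identity, gives the last assertion. □

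The logarithmic substitution is used in [8] for lognormal variables, and Yu [10] studies weighted sums of variables whose logarithms have logconcave densities. Using it for the gamma variables as well removes the distinction made in [8] between $\vartheta_i<1$ and $\vartheta_i\ge1$.

Normal inputs satisfy Condition 2 with $\psi(u)=b+Cu$. Any input vector with a logconcave density satisfies it with $\psi(u)=u$.

We come to the main theorem. Its first assertion is Theorem 8 of [8].

**THEOREM 4.** *If the inputs have a logconcave (quasi-concave) joint distribution, then the reliability $h$ is logconcave (quasi-concave) on $\mathbb R^A$. It is also logconcave under Condition 2, and in particular for normal inputs and for the inputs of Theorem 3.*

**PROOF.** Consider the functions of $(K,x)$ that are maxima of finitely many linear forms in which $x_1,\dots,x_m$ have nonnegative coefficients. This class contains $0$, the inputs and the functions $-K_i$. It is closed under maxima, and also under sums, since

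$$\max_i\alpha_i+\max_j\beta_j=\max_{i,j}(\alpha_i+\beta_j).$$

By (1.1), $x_n-K_n$ is built from $0$, the inputs and the $-K_i$ by these two operations, so it belongs to the class. The condition $x_n\le K_n$ is therefore a system $Qx\le RK$ with $Q$ nonnegative. Apply Theorem 2. □

The linear description of the event $x_n\le K_n$ appears in [8], in the proof of Theorem 9. Using it here makes a separate convexity theorem for the flows unnecessary.

Under either condition, Theorem 4 shows that the set of capacities satisfying $h(K)\ge p$ and given upper and lower bounds is convex for every $p$.

## 4 Example

The river system of [8, Section 4] has five inputs and the capacities $K_1,K_2,K_3,K_8,K_9$. For this system

$$x_9-K_9=x_5-K_9+\max\Big(0,\;x_4-K_8+\sum_{i=1}^3\max(0,x_i-K_i)\Big).$$

Expanding the maxima, we find that $Qx\le RK$ consists of $x_5\le K_9$ and the eight inequalities

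$$x_4+x_5+\sum_{i\in I}x_i\le K_8+K_9+\sum_{i\in I}K_i,\qquad I\subset\{1,2,3\}.$$

In the correlated gamma model fitted there, the inputs are nonnegative combinations of thirteen independent standard gamma variables. Nine of these have parameters below $1$, so their densities are not logconcave. Theorem 4 applies nevertheless, and $h$ is logconcave.

## References

[1] BRASCAMP, H. J. and E. H. LIEB (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22**, 366–389.

[2] ISHIGE, K., Q. LIU and P. SALANI (2024). A parabolic PDE-based approach to Borell–Brascamp–Lieb inequality. arXiv:2405.16721.

[3] KOREVAAR, N. J. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana University Mathematics Journal*, **32**, 603–614.

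[4] MACHADO, J. M. and J. P. G. RAMOS (2026). A height transportation approach to the quantitative Prékopa–Leindler inequality. arXiv:2611.03295.

[5] PRÉKOPA, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum*, **32**, 301–316.

[6] PRÉKOPA, A. (1972). A class of stochastic programming decision problems. *Mathematische Operationsforschung und Statistik*, **3**, 349–354.

[7] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

[8] PRÉKOPA, A. and T. SZÁNTAI (1978). Flood control reservoir system design using stochastic programming. *Mathematical Programming Study*, **9**, 138–151.

[9] SAUMARD, A. and J. A. WELLNER (2014). Log-concavity and strong log-concavity: a review. *Statistics Surveys*, **8**, 45–114.

[10] YU, Y. (2011). Some stochastic inequalities for weighted sums. *Bernoulli*, **17**, 1044–1053. arXiv:0910.0544.
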